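\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\bar\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Sharp Fault-Smoothness Threshold for Robust Stabilization
under Long Measurement Delays and Extended Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how smooth an actuator fault must be for a long
measurement delay to stop limiting robustness. The plant is that of Pinto,
Oliveira and Hsu: a linear system whose actuator state is measured in real time
and whose process state is measured with a known delay of at most $h$. It is
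affected by a matched fault and a time-varying norm-bounded uncertainty. We
assume noise-free measurements, an unconstrained input, a controllable and
exponentially unstable process, and an extended matching condition with uniform
relative degree $r$. The critical H\"older order of the fault is then $\nu+r$,
where $\nu$ is the controllability index of the process. At or below this order,
the uncertainty that any causal controller can tolerate is exponentially small
in $h$. Above it, a sliding mode controller that repeatedly steers the unknown
state past the origin tolerates a fixed amount of uncertainty for every $h$.
For long delays and faults of order $k>\nu+r$, the least possible overshoot
from a small initial state of size $\varrho$ is of order
$\varrho^{1-\nu/(k-r)}$, and our controller attains it. In the numerical example
of those authors, the critical class is exactly that of Lipschitz faults.
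\end{abstract}

\section{Introduction}

In remotely operated processes, the state of an actuator is often available at
once, while the variables that it drives are reported late. When the model is
exact, predictor feedback removes the effect of a known delay
\cite{Artstein,Krstic}. When the model is uncertain and the process is unstable,
the prediction error grows with the delay, and the guaranteed robustness margin
shrinks accordingly; see \cite{KK} for the discrete-time case.

Pinto, Oliveira and Hsu \cite{POH} study this situation in the presence of an
actuator fault. They combine a predictor, a super-twisting observer \cite{NE}
and a sliding mode law, and they dispense with the exosystem model of the fault
used in their earlier work. Their Corollary~1 admits uncertainties of size
proportional to $1/\|e^{A_{22}\tau}D_2\|$, which is exponentially small in the
delay $\tau$. It is not clear that this loss is necessary. The process state
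enters the actuator equation, so the real-time measurement carries information
about it. That information is added to the fault, and its value depends on what
is known about the fault.

Known impossibility results do not settle the question. The delay margins of
\cite{MM} concern linear time-invariant controllers. Xie, Xue and Guo obtained
limits that hold for all feedback laws in discrete-time and sampled-data
systems; see \cite{XG} and the survey \cite{Guo}. Optimal accuracy orders for
sampled sliding mode control are proved in \cite{Zapf}. In these works no
undelayed channel has to be concealed from the controller. Unknown-input
observers \cite{Hautus} do not apply either, because the fault can imitate any
signal in the actuator equation.

We show that the answer changes at a finite order of smoothness. Let the fault
be bounded in the H\"older space of order $k$. Suppose that measurements are
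noise-free, the input is unconstrained, the process is controllable with index
$\nu$ and exponentially unstable, and the matching condition (A.5) below holds
with relative degree $r$. Then:
\begin{itemize}[nosep]
\item For $k\le\nu+r$, the margin of every causal controller is exponentially
small in the delay.
\item For $k>\nu+r$, a positive margin is achieved for all delays. With a single
input, it equals the best margin that is possible without delay.
\item For $k>\nu+r$, a fixed uncertainty bound below this margin and a long
delay, the optimal overshoot has the H\"older exponent $1-\nu/(k-r)$. In
particular, exponential stability is impossible.
\end{itemize}
For bounded or Lipschitz faults, the order $1/\|e^{A_{22}\tau}D_2\|$ of
\cite{POH} is shown to be optimal without (A.5), provided that the uncertainty
reaches an exponentially unstable mode. To our knowledge, neither the threshold
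nor the overshoot exponent has appeared before.

The mechanism is simple. The uncertainty vanishes at the origin, so the actuator
equation reveals the fault whenever the state passes near that point. The
controller does not know where the state is, but it can force such passages by
sweeping over all candidate positions. A smooth fault can be interpolated
between the passages, whereas a rough one can hide the uncertainty in the gaps.

Several ingredients are borrowed. Probing for diagnosis is the subject of
\cite{CN}, and sampling an offset while the signal is zero is the auto-zero
principle of amplifier design \cite{ET}. We also use a shrinking scale as in
\cite{BL}, an integral sliding variable \cite{US}, and the cost of fast controls
\cite{Seidman}. The lower bound follows the usual method of indistinguishable
trajectories, as in \cite{Guo,Zapf}, and the fault acts in it like an
undetectable attack \cite{PDB}.

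\section{Problem Statement}

Consider the system of \cite[eq.~(2)]{POH},
\begin{equation}\label{plant}
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1(u+d)+D_1\delta(x,t),\\
\dot x_2&=Gx_1+Fx_2+D_2\delta(x,t),\qquad y(t)=x_2(t-\tau(t)),
\end{aligned}
\end{equation}
where $x=(x_1,x_2)\in\R^m\times\R^p$ and we have written $F=A_{22}$ and
$G=A_{21}$. The matrices are known. The initial data are $x_1(0)$ and a
continuous history of $x_2$ on $[-h,0]$, and their \emph{size} is
$\max\{|x_1(0)|,\max_{[-h,0]}|x_2|\}$. Vector norms are Euclidean, and matrix
norms are the induced ones.

For $k=l+\beta$, with $l\ge0$ an integer and $0<\beta\le1$, let $\|g\|_k$ be the
largest of $\sup|g|,\dots,\sup|g^{(l)}|$ and the $\beta$-H\"older constant of
$g^{(l)}$. Put $\|g\|_0=\sup|g|$. Thus $k=1$ describes bounded Lipschitz
functions, and
\begin{equation}\label{incl}
\|g\|_{k'}\le2\|g\|_k\qquad(k'\le k).
\end{equation}
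We make the following assumptions, with known $h,\bd,\alpha>0$ and $k\ge0$.
\begin{enumerate}[label=(A.\arabic*),nosep]
\item The signals $x_1,y,\tau$ are measured without noise, and $\tau$ is
continuous with $0\le\tau\le h$.
\item $B_1$ is invertible and $(F,G)$ is controllable. The controllability
index $\nu$ is the least integer for which $[G,FG,\dots,F^{\nu-1}G]$ has rank $p$.
\item $\delta$ is continuous and $|\delta(x,t)|\le\bd|x|$.
\item $d$ is continuous and $\|d\|_k\le\alpha$.
\end{enumerate}
A triple $(\tau,d,\delta)$ that satisfies these conditions is \emph{admissible}.
By the intermediate value theorem, $x_2$ is known on $[0,t-h]$ at every time
$t\ge h$. The bound on $\dot\tau$ imposed in \cite{POH} will not be needed, and
our negative results use a constant delay.

The threshold is established under one more condition, a form of extended
matching \cite{KKM}.
\begin{enumerate}[label=(A.5),nosep]
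\item $D_1=J_0M$ and $D_2=GM$ for some $J_0\in\R^{m\times m}$ and some $M$ of
full row rank. The sequence $J_0$, $J_j=A_{12}F^{j-1}G$ $(j\ge1)$ has a first
nonzero term $J_r$, and $J_r$ is invertible.
\end{enumerate}
For $m=1$, this says that the uncertainty acts through a single scalar channel,
enters the process along $G$, and affects the actuator equation. We also write
\[
H_0=D_1,\qquad H_j=A_{12}F^{j-1}D_2\ \ (j\ge1),\qquad N(h)=\|e^{Fh}D_2\|.
\]
Under (A.5), $H_j=J_jM$, so $r$ is the relative degree from $\delta$ to the
right-hand side of the actuator equation.

The lower bounds must cover discontinuous laws, so we define controllers
broadly. A \emph{record} is the restriction of $(u,x_1,y,\tau)$ to an interval
$[0,T]$, with $u$ integrable. A \emph{controller} is identified with the set of
records that it can produce, which is closed under restriction to shorter
intervals. This includes causal laws with arbitrary memory. It also includes
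Filippov solutions, for which $u$ is the equivalent control.

A \emph{run} is a solution of \eqref{plant}, for an admissible triple, whose
records belong to the controller. The controller is \emph{well posed} if runs
exist for all initial data and admissible triples, and if every run on $[0,T]$
extends to $[0,\infty)$ under every admissible continuation of the triple.
Uniqueness is not required. A well-posed controller \emph{stabilizes} the plant
if $|x(t)|\le\mathcal B(\varrho,t)$ for one function $\mathcal B$ of class
$\mathcal{KL}$ and all runs with initial data of size at most $\varrho$.

Our aim is to estimate the \emph{margin} $\delta^*_k(h)$, the supremum of those
$\bd$ for which a stabilizing controller exists. Our estimates of it hold for
every $\alpha>0$.

\section{Predictor and Fault Observer}\label{sec:obs}

From here to the end of Section~\ref{sec:stab}, we assume (A.1)--(A.5) and
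\begin{equation}\label{standing}
\kappa:=k-r\ge\nu,\qquad \gamma:=\bd\|M\|<1 .
\end{equation}
Constants denoted by $K$ may depend on the plant, $h$, $k$ and $\bd$. They do not
depend on $\alpha$, on the run, or on the design parameter $\eps$ introduced
below. Constants $K_\eps$ may also depend on $\eps$.

\subsection{A Real-Time Signal That Exposes the Fault}

The lumped signal
\begin{equation}\label{xi}
\xi=A_{12}x_2+B_1d+D_1\delta
\end{equation}
is continuous, and its integral over $[0,t]$ is
$x_1(t)-x_1(0)-\int_0^t(A_{11}x_1+B_1u)$. Hence $\xi$ and its continuous
derivatives are causal functions of the record. We use them as exactly known
signals, just as \cite{POH} uses the output of the super-twisting observer. For
exact differentiators, see \cite{Levant}.

Put $\zeta=J_0^{-1}\xi$ if $r=0$, and $\zeta=J_r^{-1}\xi^{(r)}-x_1$ if $r\ge1$.
In the second case, (A.5) gives
$\xi^{(r)}=A_{12}F^rx_2+J_r(x_1+M\delta)+B_1d^{(r)}$. In both cases,
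\[
\zeta=M\delta+Lx_2+f,\qquad L=J_r^{-1}A_{12}F^r,\qquad
f=J_r^{-1}B_1d^{(r)},\qquad\|f\|_\kappa\le K\alpha .
\]
With $F_L=F-GL$ and $\ell=1+\|L\|$, we obtain
\begin{gather}
\dot x_2=F_Lx_2+G(x_1+\zeta-f),\label{known}\\
|\zeta-f|\le\ell|x|,\qquad|\zeta-f|\le\gamma|x_1|+\ell|x_2|.\label{sample}
\end{gather}
The only unknown input in \eqref{known} is the smooth function $f$. By
\eqref{sample}, the known signal $\zeta$ is an accurate sample of $f$ whenever
$x$ is small.

\subsection{Start-Up and Time Grid}

The controller will begin by imposing $x_1(t)=\max\{0,1-t\}x_1(0)$. While it
does so and $t\le h+3$, Gr\"onwall's inequality gives $|x(t)|\le K_s|x(0)|$ with
a known constant $K_s$. At time $h$ the controller knows $x(0)$. If $x(0)=0$, it
keeps $x_1=0$ forever, and then $x\equiv0$.

Otherwise, let $q=\lceil\kappa\rceil$ and $0<\eps\le1/(2q)$. Starting from
$T_0=0$, define
\begin{equation}\label{grid}
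E_j=\eps^{-1}K_s|x(0)|e^{h+3-T_j},\qquad
\sigma_j=\eps\min\{1,(E_j/\alpha)^{1/\kappa}\},\qquad T_{j+1}=T_j+\sigma_j,
\end{equation}
and $I_j=[T_j,T_{j+1}]$. The lengths $\sigma_j$ are nonincreasing,
$T_j\to\infty$, and $\alpha\sigma_j^\kappa\le\eps E_j$. The start-up ends at the
first grid point $T_{j_0}\ge h+2$. Consequently,
\begin{equation}\label{start}
\max_{I_i}|x|\le\eps E_i\quad(i<j_0),\qquad x_1(T_{j_0})=0,\qquad
|x_2(T_{j_0})|\le E_{j_0}.
\end{equation}

\subsection{Observer-Predictor Recursion}

At each time $T_j$ with $j\ge j_0$, the following computation is made afresh
from the stored signals. Let $i_0$ be the largest index with $T_{i_0}\le T_j-h$.
Since $T_{i_0}\ge1$, we have $i_0\ge2q$. Set $\hat x_2=x_2$ on $[0,T_{i_0}]$.
Whenever $\hat x_2$ is available on an interval $I_i$, let $t_i$ be the first
point at which $|(x_1,\hat x_2)|$ attains its minimum over $I_i$. For
$i=i_0,\dots,j$ in turn:
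\begin{enumerate}[nosep]
\item Let $P_i$ be the polynomial of degree less than $q$ that interpolates
$\zeta$ at $t_{i-2},t_{i-4},\dots,t_{i-2q}$.
\item If $i<j$, continue $\hat x_2$ over $I_i$ by
$\dot{\hat x}_2=F_L\hat x_2+G(x_1+\zeta-P_i)$.
\end{enumerate}
The outputs are the state estimate $\hat x_2(T_j)$ and the forecast $P_j$ of $f$
on $I_j$.

\begin{lemma}\label{lem:est}
There is a constant $K_1$ with the following property. If $\eta\ge0$ and
$\min_{I_i}|x|\le\eta E_i$ for all $i<j$, then
\[
|x_2(T_j)-\hat x_2(T_j)|+\max_{I_j}|f-P_j|\le K_1(\eta+\eps)E_j .
\]
\end{lemma}

\begin{proof}
Let $\tx=x_2-\hat x_2$ and $\Theta(t)=\max_{[0,t]}|\tx|$. Every index $l$ used
in the recursion satisfies $T_j-T_l\le h+2$, so $E_l\le e^{h+2}E_j$. The choice
of $t_l$ gives $|x(t_l)|\le\min_{I_l}|x|+2\Theta(T_{l+1})$. By \eqref{sample},
each node of $P_i$ therefore satisfies
\[
|\zeta(t_l)-f(t_l)|\le K\big(\eta E_j+\Theta(T_i)\big).
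\]

A whole grid interval lies between consecutive nodes, so they are at least
$\sigma_i$ apart. Since $T_i-T_{i-2q}\le1$, we have
$\sigma_{i-2q}\le3\sigma_i$. The nodes and $I_i$ thus lie in an interval of
length $3(2q+1)\sigma_i$, and the Lagrange basis polynomials are bounded by $K$
on $I_i$. On that interval, $f$ differs from a Taylor polynomial of degree $q-1$
by at most $K\alpha\sigma_i^\kappa\le K\eps E_j$. Hence
\begin{equation}\label{interp}
\max_{I_i}|f-P_i|\le K\big((\eta+\eps)E_j+\Theta(T_i)\big),\qquad i_0\le i\le j.
\end{equation}

By \eqref{known}, $\dot\tx=F_L\tx-G(f-P_i)$ on $I_i$. Thus
$|\dot\tx|\le K((\eta+\eps)E_j+\Theta)$ on $[T_{i_0},T_j]$. This interval has
length at most $h+1$, and $\Theta(T_{i_0})=0$. Gr\"onwall's inequality gives
$\Theta(T_j)\le K(\eta+\eps)E_j$, and \eqref{interp} with $i=j$ completes the
proof.
\end{proof}

\section{Sliding Mode Control}

Lemma~\ref{lem:est} requires the state to come close to the origin once in each
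grid interval. We now design a law that enforces this.

\subsection{Control Law}

Let $v$ be a causally generated, absolutely continuous reference with
$v(0)=x_1(0)$. Define the sliding variable $s=x_1-v$ and the control
\begin{equation}\label{law}
u=B_1^{-1}\big(-A_{11}x_1+\dot v-(1+|\xi|)\Sign(s)\big),
\end{equation}
where $\Sign(s)=s/|s|$ for $s\ne0$ and $\Sign(0)$ is the unit ball. Then
$\frac{d}{dt}|s|\le-1$ whenever $s\ne0$. Hence $x_1\equiv v$, and it remains to
choose $v$. During the start-up, $v=\max\{0,1-t\}x_1(0)$.

Fix $j\ge j_0$, and write $T,\sigma,E,P$ for $T_j,\sigma_j,E_j,P_j$. Let
$g_1,\dots,g_n$ be points of the unit ball of $\R^p$ that form an $\eps$-net of
it. Put $\varsigma=\sigma/(n+1)$ and $b_i=T+i\varsigma$. We first choose a nominal
path with
\begin{equation}\label{path}
\dot{\bar x}=F_L\bar x+G\bar v,\qquad\bar x(T)=0,\qquad
\bar x(b_i)=-Eg_i\ \ (1\le i\le n),\qquad\bar x(T+\sigma)=-\hat x_2(T).
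\end{equation}
The pair $(F_L,G)$ also has controllability index $\nu$, so there are matrices
$Q_l$ with $\sum_{l<\nu}F_L^lGQ_l=I$. Let $\varphi_\varsigma$ be a fixed smooth
bump, rescaled to have support in $(0,\varsigma)$ and integral one. Integration
by parts shows that the input
\[
\sum_{l<\nu}Q_l\frac{d^l}{dt^l}
\big[\varphi_\varsigma(t)e^{F_L(t-\varsigma)}\Delta\big]
\]
adds $\Delta$ to the state at time $\varsigma$. It is bounded by
$K\varsigma^{-\nu}|\Delta|$. Using one such input for each leg of \eqref{path},
we obtain
\begin{equation}\label{cost}
|\bar v|+|\bar x|\le K_\eps V,\qquad V:=E\sigma^{-\nu},\qquad
\text{provided that }|\hat x_2(T)|\le2E .
\end{equation}

The reference on $I_j$ is now defined by
\begin{equation}\label{ref}
v=-\lambda(t)\omega,\qquad\dot\omega=x_1+\zeta-P-\bar v,\qquad\omega(T)=0,\qquad
\lambda(t)=\Lambda\sin^2\!\big(\Lambda(t-T)\big).
\end{equation}
Here $\Lambda$ is the least integer multiple of $\pi/\varsigma$ that exceeds
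$\Lambda_0\sigma^{-\nu}$, and $\Lambda_0$ is a design constant. The high gain
makes $x_2-x_2(T)$ follow $\bar x$. The zeros of $\lambda$ make $x_1$ vanish at
$b_0,\dots,b_{n+1}$, so that the whole state can be small at one of these times.
In particular, $v$ is continuous at the grid points.

On each grid interval, the motion with $x_1=v$ obeys a differential equation in
$(x_2,\omega)$ whose right-hand side is continuous and of linear growth. The
controller is therefore well posed.

\subsection{Stability Analysis}\label{sec:stab}

\begin{lemma}\label{lem:sweep}
There is a constant $K_2\ge1$ such that, for every $\eps$, a suitable
$\Lambda_0$ has the following property. If
\[
|x_2(T)|\le E,\qquad|x_2(T)-\hat x_2(T)|\le E/4,\qquad\max_{I_j}|f-P|\le E,
\]
then
\[
\min_{I_j}|x|\le K_2\eps E,\qquad|x_2(T+\sigma)|\le(\tfrac14+K_2\eps)E,
\]
and $|x|\le K_\eps V$ and $|\dot v|\le K_\eps V\sigma^{-\nu}$ on $I_j$.
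\end{lemma}

\begin{proof}
By \eqref{known} and \eqref{ref},
$\dot x_2=F_Lx_2+G(\dot\omega+\bar v+P-f)$. Integration by parts gives
\[
x_2(t)=e^{F_L(t-T)}x_2(T)+\bar x(t)+G\omega(t)
+\int_T^te^{F_L(t-t')}\big[F_LG\omega+G(P-f)\big]\,dt' .
\]
With $\Omega=\max_{I_j}|\omega|$, it follows that
\begin{equation}\label{track}
|x_2(t)-x_2(T)-\bar x(t)|\le K(\sigma E+\Omega).
\end{equation}

Next, $\dot\omega=-\lambda\omega+(\zeta-f)+(f-P)-\bar v$. From \eqref{sample},
\eqref{cost} and \eqref{track},
\[
\tfrac{d}{dt}|\omega|\le-(1-\gamma)\lambda|\omega|+K_\eps V+K\Omega .
\]
Since $\int_{t'}^t\lambda\ge\frac12(\Lambda(t-t')-1)$, this yields
\[
\Omega\le\frac{4\,(K_\eps V+K\Omega)}{(1-\gamma)\Lambda}.
\]
For all large $\Lambda_0$ we get $\Lambda\Omega\le K_\eps V$, with $K_\eps$
independent of $\Lambda_0$. Enlarging $\Lambda_0$ makes $\Omega\le\eps E$. The
right-hand side of \eqref{track} is then at most $2K\eps E$.

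Some index $i$ satisfies $|x_2(T)-Eg_i|\le\eps E$. As $x_1(b_i)=0$, \eqref{path}
and \eqref{track} give $|x(b_i)|\le(2K+1)\eps E$. The same two relations give
the bound at $T+\sigma$. Finally, $|x_1|\le\Lambda\Omega$, so $|x|$ and
$|\dot\omega|$ are at most $K_\eps V$. Moreover,
$|\dot v|\le\Lambda^2\Omega+\Lambda|\dot\omega|$ and
$\Lambda\le K_\eps\sigma^{-\nu}$.
\end{proof}

\begin{theorem}\label{thm:up}
Assume \textup{(A.1)--(A.5)}, $k\ge\nu+r$ and $\bd\|M\|<1$, and put
$\theta=\nu/(k-r)$. For every $h$, the parameters $\eps$ and $\Lambda_0$ can be
chosen so that all runs of the controller \eqref{law}--\eqref{ref} satisfy
\begin{equation}\label{KL}
|x(t)|\le K\max\Big\{e^{-t}|x(0)|,\
\alpha^\theta\big(e^{-t}|x(0)|\big)^{1-\theta}\Big\}.
\end{equation}
If $k>\nu+r$, the controller stabilizes the plant, and $B_1^{-1}\xi-d\to0$. If
$k\ge2\nu+r$, the input $u$ is also bounded along every run.
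\end{theorem}

\begin{proof}
Choose $\eps\le1/(2q)$ with $K_1(K_2+1)\eps\le\frac14$ and $K_2\eps\le\frac14$,
and then choose $\Lambda_0$ by Lemma~\ref{lem:sweep}. We claim that, for all
$j\ge j_0$,
\[
|x_2(T_j)|\le E_j,\qquad\min_{I_i}|x|\le K_2\eps E_i\quad(i<j).
\]
For $j=j_0$, this follows from \eqref{start}. If the claim holds for $j$, then
Lemma~\ref{lem:est} with $\eta=K_2\eps$ supplies the remaining hypotheses of
Lemma~\ref{lem:sweep}. That lemma gives the claim for $j+1$, because
$E_j/2\le E_{j+1}$.

Therefore $|x|\le K_\eps E_j\sigma_j^{-\nu}$ and
$|\dot v|\le K_\eps E_j\sigma_j^{-2\nu}$ on $I_j$ for $j\ge j_0$. Substituting
\eqref{grid}, and using \eqref{start} for $j<j_0$, proves \eqref{KL}. It also
shows that $\dot v$ is bounded if $\theta\le\frac12$, and then so is $u$. Finally,
$|B_1^{-1}\xi-d|\le K|x|$ by \eqref{xi}.
\end{proof}

The delay enters only through the constants, and a longer delay requires a finer
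net. These constants are very large, so the theorem describes what is possible
in principle rather than a practical tuning.

\subsection{Faults of Low Smoothness}

From now on, $c$ and $K$ are positive constants that depend only on the plant
(and on $C,\mu$ below). The constants $c_h,K_h$ may also depend on $h,k,\bd$. We
write $w(t)=\delta(x(t),t)$.

For rough faults, the predictor and sliding surface of \cite{POH} give the
following bound. The proof there estimates $|x|$ by the predicted state, which
omits the prediction error, so we include a separate argument.

\begin{proposition}\label{prop:rough}
Under \textup{(A.1)--(A.4)}, for all $k\ge0$ and $h\ge1$,
\[
\delta_k^*(h)\ge c\Big(N(h)+\int_0^hN(t)\,dt\Big)^{-1}.
\]
\end{proposition}

\begin{proof}
Choose $S_2$ with $\|e^{(F-GS_2)t}\|\le Ke^{-t}$. Use \eqref{law} with
$v=e^{-t}x_1(0)$ on $[0,h]$. For $t\ge h$, put
\[
\hat x_2(t)=e^{Fh}x_2(t-h)+\int_{t-h}^te^{F(t-t')}Gx_1(t')\,dt',\qquad
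v=-S_2\hat x_2+e^{h-t}\big(x_1(h)+S_2\hat x_2(h)\big).
\]
Then
\[
\dot{\hat x}_2=F\hat x_2+Gv+e^{Fh}D_2w(t-h),\qquad
x_2-\hat x_2=\int_0^he^{Ft'}D_2w(t-t')\,dt'.
\]
For $X(t)=\max_{0\le t'\le t}e^{t'/(2h)}|x(t')|$, variation of constants gives
$X\le K_h|x(0)|+K\bd\,(N(h)+\int_0^hN)X$. If the coefficient of $X$ on the right
is less than one, the state decays exponentially.
\end{proof}

\section{Limits for Arbitrary Controllers}

We next show that neither the threshold nor the exponent in
Theorem~\ref{thm:up} can be improved. Throughout this section, $\tau\equiv h$.

\subsection{Hiding the Uncertainty behind the Fault}

Any continuous signal $w$ with $|w(t)|\le\bd|x(t)|$ along a solution is produced
by an admissible uncertainty. Indeed, one can take $\delta(x,t)$ to be the
projection of $w(t)$ onto the ball of radius $\bd|x|$. We may therefore work
with signals. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to
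$0$ on $[1,\infty)$.

\begin{lemma}\label{lem:mask}
Suppose that $H_j=0$ for $j<r$, and let $\kappa=k-r>0$. Consider a run on
$[0,T+h]$ and a function $\phi$ supported in $[T,T+h]$ with
$\|\phi\|_\kappa<\infty$. Define
\[
\dot\tx=F\tx+D_2\phi,\quad\tx=0\text{ for }t\le T,\qquad
d_\phi=-\chi(t-T-h)\,B_1^{-1}(D_1\phi+A_{12}\tx).
\]
Then $(x_1,x_2+\tx)$ solves \eqref{plant} on $[0,T+h]$ with uncertainty
$w+\phi$, fault $d+d_\phi$, and the same record. Moreover,
$\|d_\phi\|_k\le K_h\|\phi\|_\kappa$.
\end{lemma}

\begin{proof}
The added terms cancel in the actuator equation. The output $y$ is unchanged,
because it reads $x_2$ only up to time $T$.

For $t\le T+h+1$ we have $\tx(t)=\int_0^{h+1}e^{Ft'}D_2\phi(t-t')\,dt'$, so
$\|\tx\|_\kappa\le K_h\|\phi\|_\kappa$ on that half-line. The $j$th derivative of
$D_1\phi+A_{12}\tx$ is $A_{12}F^j\tx$ for $j<r$, and it is
$A_{12}F^r\tx+H_r\phi$ for $j=r$. The bound follows.
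\end{proof}

The new solution is a run as soon as its fault and uncertainty are admissible.
The lemma thus lets us rewrite the last $h$ time units of a run after seeing the
controller's actions. The difficulty is to keep $\phi$ smooth while respecting
(A.3), since the controller may drive the state through the origin very often.

\subsection{Instability Analysis}

\begin{theorem}\label{thm:low}
Assume \textup{(A.1)--(A.4)}. Let integers $\mu\ge1$, $r\ge0$ and a matrix $C$
with $\|C\|=1$ satisfy
\[
CF^jG=0\quad(0\le j\le\mu-2),\qquad H_j=0\quad(0\le j<r).
\]
Suppose that $\kappa=k-r\ge\mu$, and put $\theta=\mu/\kappa$. There is a
constant $K_0$, depending only on the plant, $C$ and $\mu$, with the following
property. Let $h\ge3$ and $\bd\le1$, and assume that either
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $(C,F)$ is observable and $\bd N(h)\ge K_0$, or
\item $Ce^{Ft}D_2\not\equiv0$ and $\bd^2N(h)\ge K_0$.
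\end{enumerate}
Then, for every well-posed controller and every $0<\varrho\le c_h\alpha$, some
run with initial data of size at most $\varrho$ satisfies
\begin{equation}\label{over}
\sup_{t\ge0}|x(t)|\ge c_h\,\alpha^\theta\varrho^{1-\theta}.
\end{equation}
If $\kappa=\mu$, this run also satisfies
$\limsup_{t\to\infty}|x(t)|\ge c_h\alpha$. If $\kappa<\mu+1$, there is a run in
which $x\not\to0$ or $u$ is not essentially bounded.
\end{theorem}

Larger values of $\bd$ only enlarge the set of runs, so the restriction
$\bd\le1$ is harmless.

\begin{proof}
Fix $s_0\in(0,1]$ with $e^{\|F\|s_0}\le3/2$, and define the seminorm
$|Z|_C=\max_{0\le t\le s_0}|Ce^{Ft}Z|$. A \emph{pair at $T$} consists of two runs
on $[0,T+s_0]$ that have the same record and have $w=0$ on $W=[T,T+s_0]$. Its
\emph{gap} is $E=|Z|_C$, where $Z$ is the difference of the two values of
$x_2(T)$. Given a pair at $T$ with $E>0$, Steps 1--4 construct a pair at
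$T'=T+h-s_0$.

\emph{Step 1: selecting a run.}
On $W$, the two values of $z=Cx_2$ differ by $Ce^{F(t-T)}Z$. The kernel of
$|\cdot|_C$ is $F$-invariant, so this difference has derivative at most $KE$. Its
norm is therefore at least $E/2$ on an interval of length $c$. Hence one of the
two runs has $|z|\ge E/4$ on a set $S\subset W$ of measure at least $c/2$. Select
that run, and put $R=\max_W|x|\ge E/4$.

\emph{Step 2: a smooth pulse that avoids the zeros of $z$.}
On $W$ we have $z^{(\mu)}=CF^\mu x_2+CF^{\mu-1}Gx_1$, so $|z^{(\mu)}|\le KR$.
Divide $W$ into $\lceil(R/E)^{1/\mu}\rceil$ cells of equal length $\sigma$. Then
\[
\sigma^\mu R\le E,\qquad\sigma^{-1}\le K(R/E)^{1/\mu}.
\]
On any cell $Q$, Taylor's formula and the equivalence of norms on polynomials of
degree less than $\mu$ give
\[
\sigma\max_Q|\dot z|\le K\Big(\max_Q|z|+\sigma^\mu\esssup_Q|z^{(\mu)}|\Big).
\]
If $Q$ meets $S$, the right-hand side is at most $K\max_Q|z|$. Thus $|z|\ge E/8$
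on a subinterval of $Q$ of length $c\sigma$.

At least $c/\sigma$ cells meet $S$. Place a rescaled copy of a fixed smooth bump
in each of their subintervals. The sum $\varphi$ is supported in the interior of
$W$ and satisfies
\begin{equation}\label{pulse}
0\le\varphi\le1,\qquad\int\varphi\ge c,\qquad
|z|\ge E/8\text{ on }\operatorname{supp}\varphi,\qquad
\|\varphi\|_\kappa\le K_h(R/E)^{\kappa/\mu}.
\end{equation}

\emph{Step 3: amplification.}
Choose unit vectors $b,b_*$ with $e^{F(h-s_0)}D_2b=N(h-s_0)b_*$. Let $\tx_0$ be
the response to $\varphi b$, defined as in Lemma~\ref{lem:mask}, and put
$\Gamma_0=|\tx_0(T')|$. We have $\|e^{-Ft}-I\|\le\frac12$ on $[0,s_0]$ and
$N(h-s_0)\ge\frac23N(h)$. Hence
\[
\Gamma_0\ge b_*^\top\tx_0(T')
=N(h-s_0)\int_0^{s_0}\varphi(T+t)\,b_*^\top e^{-Ft}b_*\,dt\ge cN(h).
\]

In case (a), set $\phi_1=\varphi b$. Its response $\tx_1=\tx_0$ satisfies
$\Gamma:=|\tx_1(T')|_C\ge cN(h)$, because $|\cdot|_C$ is a norm.

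In case (b), the vector $\tx_0(T')$ may be invisible to $C$, so we add a second
pulse. Fix a smooth $\psi$, supported in $(0,s_0)$, whose response $\tx_\psi$
satisfies $|\tx_\psi(s_0)|_C>0$. Such a function exists because
$Ce^{Ft}D_2\not\equiv0$. Scale it so that $|\psi|,|\tx_\psi|\le1$ on $[0,s_0]$.
Set
\[
\phi_1(t)=\varphi(t)b\pm\tfrac13\bd\,\Gamma_0\,\psi(t-T'+s_0),
\]
and let $\tx_1$ be its response. For one choice of sign,
$\Gamma:=|\tx_1(T')|_C\ge c\bd N(h)$. The interval $W'=[T'-s_0,T']$ follows $W$,
since $h\ge3$. On it, $|\tx_0|\ge\frac23\Gamma_0$, so
\begin{equation}\label{second}
|\tx_1|\ge\Gamma_0/3,\qquad|\phi_1|\le\bd\,|\tx_1|\qquad\text{on }W'.
\end{equation}

In both cases, $\bd\,\Gamma\ge cK_0$ and
$\|\phi_1\|_\kappa\le K_h(R/E)^{\kappa/\mu}$.

\emph{Step 4: the next pair.}
Put
\begin{equation}\label{rec}
E'=\min\{2E,\ c_h'\alpha(E/R)^{\kappa/\mu}\},\qquad
\phi=\frac{E'}{\Gamma}\phi_1,\qquad\tx=\frac{E'}{\Gamma}\tx_1 .
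\end{equation}
If $K_0$ is large enough, then $\Gamma\ge1$ and
\begin{equation}\label{small}
|\phi|\le\bd E/16,\qquad|\tx|\le E/16\qquad\text{on }W.
\end{equation}
If $c_h'$ is small enough, Lemma~\ref{lem:mask} gives $\|d_\phi\|_k\le\alpha/4$.

By well-posedness, we can extend the selected run to $[0,T+h]$ with its fault
unchanged. We use zero uncertainty for the extension, except on $W'$ in case
(b). There we use
\[
\delta(x,t)=-\frac{|x|}{|x|+|x+(0,\tx(t))|}\,\phi(t).
\]
The denominator is at least $|\tx(t)|>0$, so this is admissible by
\eqref{second}.

Now apply Lemma~\ref{lem:mask} to the extended run. The second solution
satisfies $|w+\phi|\le\bd|x+(0,\tx)|$. On $W$, this follows from \eqref{pulse} and
\eqref{small}, since $|z+C\tx|\ge E/16$ on the support of $\varphi$. On $W'$ in
case (b), it follows from
\[
w+\phi=\frac{|x+(0,\tx)|}{|x|+|x+(0,\tx)|}\,\phi
\]
and \eqref{second}. Elsewhere after $T$, both $w$ and $\phi$ vanish. The
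accumulated fault is checked in Step 5. We obtain a pair at $T'$ with gap
$E'>0$. Both of its members agree with the selected run up to time $T$, and both
have $\max_W|x|\ge R-E/16\ge3R/4$.

\emph{Step 5: iteration.}
To start, take a run on $[0,s_0]$ with zero initial data, fault and uncertainty.
Let $Z_*$ be a unit vector with $|CZ_*|=1$. Add to $x_2$ the function $\tx$ equal
to $\varrho e^{Ft}Z_*$ for $t\ge0$ and to $\varrho\max\{0,1+t\}Z_*$ for $t\le0$,
and use the fault $-\chi(t-s_0)B_1^{-1}A_{12}\tx$. The record is unchanged, and
this fault has norm at most $\alpha/4$ when $\varrho\le c_h\alpha$. We have a pair
at $0$ with gap $E_0\ge\varrho$.

Repeating Steps 1--4 gives pairs at $T_j=j(h-s_0)$, with windows $W_j$ and
numbers $E_j,R_j$. The fault added at stage $j$ is supported in
$[T_j,T_j+h+1]$, and the initial fault has this form with $j=-1$. As $h\ge3$,
these intervals do not overlap when their indices have the same parity. A sum of
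such faults of one parity has norm at most $\alpha/2$. Hence every fault in the
construction is admissible.

On each bounded interval, the selected runs eventually coincide. They therefore
define a run on $[0,\infty)$, and this run has $\max_{W_j}|x|\ge3R_j/4$ for all $j$.

Since $R_j\ge E_j/4$, \eqref{rec} shows that the gaps are bounded. They cannot
keep doubling, so $E_{j+1}<2E_j$ for infinitely many $j$. For each such $j$,
\eqref{rec} gives
\begin{equation}\label{big}
R_j\ge(c_h'\alpha/2)^\theta E_j^{1-\theta}.
\end{equation}
At the first such $j$ we have $E_j\ge\varrho$, which proves \eqref{over}. If
$\theta=1$, \eqref{big} also proves the claim about the upper limit.

\emph{Step 6: the size of the input.}
Let $\kappa<\mu+1$. Repeat the construction with $\mu+1$ in place of $\mu$ and
with $R=\max_W|x|+\esssup_W|\dot x_1|$. If some $R$ is infinite, then $u$ is not
essentially bounded, and we are done. Otherwise $|z^{(\mu+1)}|\le KR$, so Step 2
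applies, and \eqref{big} holds infinitely often with
$\theta=(\mu+1)/\kappa>1$.

The limiting run has $\max_{W_j}|x|\ge3E_j/16$. If $x\to0$, then $E_j\to0$, and
so $R_j$ is unbounded. By \eqref{small}, $\dot x_1$ is then not essentially
bounded. By \eqref{plant}, neither is $u$.
\end{proof}

\subsection{The Critical Smoothness}

The two theorems now combine to give the main result.

\begin{corollary}\label{cor:main}
Assume \textup{(A.1)--(A.5)}, and suppose that $F$ has an eigenvalue with
positive real part.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $k\le\nu+r$, then for all large $h$,
\[
c\,\|e^{Fh}\|^{-1}\le\delta_k^*(h)\le K\|e^{Fh}\|^{-1/2}.
\]
If $m=1$ or $\nu=1$, the upper bound improves to $K\|e^{Fh}\|^{-1}$.
\item If $k>\nu+r$, then $\delta_k^*(h)\ge1/\|M\|$ for every $h$. Equality holds
if $m=1$.
\item Let $k>\nu+r$ and $0<\bd<1/\|M\|$, and let $h$ be large enough, depending on
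$\bd$. Over all stabilizing controllers, the least worst-case value of
$\sup_t|x(t)|$ for initial data of size at most $\varrho$ is of exact order
$\varrho^{1-\nu/(k-r)}$ as $\varrho\to0$. Stabilization with an input that is
bounded along each run is possible if $k\ge2\nu+r$, and impossible if
$k<\nu+r+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal R$ be the reachable subspace of $(F,D_2)$. It is spanned by the
columns of $F^jD_2$ with $j<p$, and $\|e^{Ft}F^jD_2\|\le\|F\|^jN(t)$. Hence
$N(t)$ is comparable to $\|e^{Ft}|_{\mathcal R}\|$. By the Jordan form, this is
comparable to $(1+t)^ie^{at}$ for some $i\ge0$, where $a$ is the spectral abscissa
of $F|_{\mathcal R}$. If $a>0$, then
\begin{equation}\label{integ}
\int_0^hN(t)\,dt\le KN(h).
\end{equation}
Under (A.5), $\mathcal R=\R^p$. The lower bound in (i) therefore follows from
Proposition~\ref{prop:rough}.

Take $\mu=\nu$, and let the rows of $C$ be an orthonormal basis of the
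orthogonal complement of the range of $[G,\dots,F^{\nu-2}G]$. This complement is
nonzero by the definition of $\nu$. Since $\mathcal R=\R^p$, we have
$Ce^{Ft}D_2\not\equiv0$. If $\nu=1$, then $C$ is invertible. If $m=1$, the matrix
$(CF^{i+j}G)_{0\le i,j<p}$ is anti-triangular with a nonzero anti-diagonal. In
both of these cases $(C,F)$ is observable. Theorem~\ref{thm:low} now gives the
upper bounds in (i) for $k=\nu+r$, and \eqref{incl} extends them to smaller $k$.

The inequality in (ii) is Theorem~\ref{thm:up}. If $m=1$ and $\bd\ge1/\|M\|$, the
uncertainty $\delta=-M^\top x_1/\|M\|^2$ is admissible and gives
$\dot x_2=Fx_2$. No controller can then stabilize the plant, even without delay.

Part (iii) follows by comparing Theorems~\ref{thm:up} and~\ref{thm:low}, with
$\bd$ replaced by $\min\{1,\bd\}$ in the latter.
\end{proof}

The exponent in (iii) is less than one for every finite $k$. Under the
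hypotheses of (iii), no controller can therefore guarantee a linear transient
bound $|x(t)|\le K_h\varrho$, and none is exponentially stabilizing.

For the fault classes of \cite{POH} and of the usual super-twisting theory, no
matching condition is needed.

\begin{corollary}\label{cor:lip}
Assume \textup{(A.1)--(A.4)} with $k\le1$. Suppose that the restriction of $F$ to
the reachable subspace of $(F,D_2)$ has an eigenvalue with positive real part.
Then, for all large $h$,
\[
\frac{c}{\|e^{A_{22}h}D_2\|}\le\delta_k^*(h)\le\frac{K}{\|e^{A_{22}h}D_2\|}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:rough} and \eqref{integ}. For
the upper bound, use \eqref{incl} and Theorem~\ref{thm:low}(a) with $C=I$,
$\mu=1$ and $r=0$.
\end{proof}

\section{Numerical Example}

We evaluate the results in closed form for the uncertain example of \cite{POH}:
\[
A_{11}=-1,\quad A_{12}=1,\quad G=-3,\quad F=1,\quad B_1=1,\quad
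D_1=D_2=[\,0.4\ \ 0.4\,].
\]
Put $g=\|D_2\|=0.4\sqrt2$. Condition (A.5) holds with $M=-D_2/3$ and $J_0=-3$.
Thus $\nu=1$ and $r=0$, and the critical order is $k=1$.
Corollary~\ref{cor:main} gives the following picture, in which the last column
refers to long delays and a fixed $\bd$ below the margin.
\begin{center}
\begin{tabular}{lll}
\hline
Fault class & Margin $\delta_k^*(h)$ & Input\\
\hline
$k\le1$ & of order $e^{-h}$ & \\
$1<k<2$ & $3/g\approx5.30$ for every $h$ & necessarily unbounded\\
$k\ge2$ & $3/g\approx5.30$ for every $h$ & can be bounded\\
\hline
\end{tabular}
\end{center}

The simulation in \cite{POH} uses $\bd=1$ and the sliding surface $S_2=-5$. For
this surface, the condition of \cite[Corollary~1]{POH} requires
$\bd<14e^{-\tau}/(\sqrt{26}\,g)$, so it covers only delays below $1.58$.

We claim that \emph{for $\bd=1$ and Lipschitz faults of any bound $\alpha>0$, no
controller stabilizes this plant when $h\ge3$}. To see this, follow the proof of
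Theorem~\ref{thm:low} with $s_0=1$ and gap $E=|Z|$, replacing Steps 1--4 as
follows. Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and
$\int\psi=0.95$. Measure time from $T$. The two values of $x_2$ differ by $e^tZ$,
so one run satisfies
\[
\int_0^1\psi(t)e^{-t}|x_2(t)|\,dt\ge0.475E .
\]
For that run, put $R=\max_W|x|$, and extend it with zero uncertainty. Apply
Lemma~\ref{lem:mask} with
\[
\phi=a\,\psi\,|x_2+\tx|\,D_2^\top/g,\qquad a=\min\{1,c_h\alpha/R\}.
\]
This uncertainty satisfies (A.3). Also $\|\phi\|_1\le KaR$, so the added fault
has norm at most $\alpha/4$ when $c_h$ is small.

The function $Y=e^{-t}\tx\ge0$ obeys $\dot Y\ge ga(\psi e^{-t}|x_2|-Y)$ on
$[0,1]$. The next gap is therefore
\[
E'=e^{h-1}Y(1)\ge0.475\,ga\,e^{-ga}e^{h-1}E,
\]
which exceeds $1.1E$ when $a=1$ and $h\ge3$. On the other hand,
$E'\le K_haR\le K_h\alpha$. Hence $a<1$, that is, $R>c_h\alpha$, at infinitely
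many stages. On $W$ we have $|\tx|\le K\max_W|x_2+\tx|$, so both members of the
new pair satisfy $\max_W|x|\ge cR$. The limiting run does not converge, which
proves the claim.

By contrast, the fault simulated in \cite{POH}, $0.1\sin2t+0.2\cos3t$, belongs to
the class $k=2$. For that whole class, Theorem~\ref{thm:up} stabilizes the same
uncertain plant for every delay, with a bounded input. The overshoot from a
small initial state is $O(\sqrt{\alpha\varrho})$, and this order is optimal for
long delays.

\section{Conclusions}

For the partially delayed plant of \cite{POH}, the cost of a long delay is
decided by the smoothness of the actuator fault. With exact measurements, an
exponentially unstable process and condition (A.5), the critical order is
$\nu+r$. Up to this order, a fault of arbitrarily small bound can conceal the
uncertainty from every controller, and the margin decays exponentially. Beyond
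it, sweeping the state past the origin gives a margin that does not depend on
the delay, at the price of a H\"older overshoot whose exponent we determined.

Several questions remain open. We have not found the critical order for plants
that violate (A.5), nor the exact decay rate of the margin when $m>1$ and
$\nu>1$. For $\nu>1$, we do not know whether a bounded input suffices when
$\nu+r+1\le k<2\nu+r$. Our controller also relies on exact derivatives of the
measurements, and its accuracy under noise or sampling is still to be studied.

\end{document}
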